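\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\mri}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}
\title{Exact contraction rate of primal-dual gradient flow dynamics based on the
proximal augmented Lagrangian: An optimal Lyapunov function for convex and weakly
convex regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For composite problems with a smooth strongly convex term, a nonsmooth regularizer,
and a constraint matrix of full row rank, we determine the exact worst-case
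contraction rate of the primal-dual gradient flow of the proximal augmented
Lagrangian. The result covers all values of the problem parameters, and the
regularizer only has to be weakly convex. The rate is certified by an explicit
quadratic Lyapunov function that comes from a hyperbolic rotation of the primal and
dual variables. No quadratic Lyapunov function certifies a larger rate, and there is
a problem with four primal variables whose trajectories do not approach each other at
any larger uniform rate. For convex regularizers, the rate has a closed form, is
positive for every penalty parameter, and does not depend on the largest singular
value of the constraint matrix. For nonconvex regularizers, we prove global
exponential stability below an explicit threshold on the weak convexity modulus. This
threshold is sharp for contraction, and it lies beyond the point at which the
proximal augmented Lagrangian can cease to be convex-concave.
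\end{abstract}

\section{Introduction}

Primal-dual gradient flows solve a constrained optimization problem by descending a
Lagrangian in the primal variable and ascending it in the multiplier. They go back to
Arrow, Hurwicz, and Uzawa~\cite{ahu} and are widely used in network
optimization~\cite{fp}. When such a flow runs in a feedback loop, or on data that
change in time, the relevant figure of merit is its contraction rate, that is, the
exponential rate at which any two trajectories approach each other. A positive
contraction rate implies global exponential stability and bounds the error in
tracking a moving optimizer~\cite{dav}.

Quadratic Lyapunov functions are the usual source of such rates. Qu and Li~\cite{ql}
introduced a primal-dual cross term to prove global exponential stability for
strongly convex problems with affine constraints, and sharper rates for equality
constraints were obtained in~\cite{oj}. For affine inequality constraints, an explicit
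contraction metric was recently given in~\cite{sppid}, and a numerical rate estimate
based on $2^m$ linear matrix inequalities (LMIs), where $m$ is the number of
constraints, was proposed in~\cite{lzn}.

The proximal augmented Lagrangian of Dhingra, Khong, and Jovanovi\'c~\cite{dkj}
accommodates an arbitrary convex regularizer. They used integral quadratic constraints
to prove global exponential stability when the augmented Lagrangian parameter $\mu$ is
large enough. Our starting point is the main theorem of Ding and
Jovanovi\'c~\cite{dj}, which provides an explicit quadratic Lyapunov function, again
under a lower bound on $\mu$. With a further restriction on $\mu$, their function
certifies the rate
\begin{equation}\label{eq.rho0}
\rho_0=\frac{\sigma_{\min}^2}{2\,(\mu+m_f+\sigma_{\max}^2/\mu)},
\end{equation}
where $m_f$ is the strong convexity modulus and $\sigma_{\min}$, $\sigma_{\max}$ are
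the extreme singular values of the constraint matrix. The closest later result is due
to Davydov et al.~\cite[Theorem~11]{dav}, who proved contraction for every $\mu>0$.
Their rate is the value of a nonlinear program whose constraints cap it at
$3\sigma_{\min}^2/(4\sigma_{\max})$. Multi-block problems and weaker rank conditions
were treated in~\cite{opj}. All of these results require a convex regularizer, and
none of them identifies the best contraction rate for the composite problem.

In this paper, we find that rate for all parameter values and we drop convexity of the
regularizer. Theorem~\ref{thm.main} gives the rate $\rho_\star$, a quadratic Lyapunov
function that attains it, a necessary and sufficient condition for $\rho_\star>0$, and
two converses. The first converse applies to all quadratic Lyapunov functions. The
second is a statement about trajectories, so it applies to every method of proving
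contraction. For convex regularizers, Proposition~\ref{prop.convex} evaluates
$\rho_\star$ in closed form. Its ratio to the rates in~\cite{dj,dav} is unbounded,
because those rates vanish as $\sigma_{\max}\to\infty$ whereas $\rho_\star$ does not
change. Theorem~\ref{thm.general} extends the construction to any saddle function
whose Hessian lies between two given matrices.

The analysis draws on several known ideas. Gradient differences are represented by
symmetric matrices, as in~\cite{ql}. Strongly convex-strongly concave functions
generate exponentially stable flows, a fact exploited in~\cite{ylm}; here we look for
coordinates in which the unmodified flow has this form. Lyapunov matrices that are
compatible with a signature matrix appear in Willems' theory of reciprocal
systems~\cite{wil}. Our obstruction to faster rates is a version of the matrix product
condition of Shorten and Narendra~\cite{sn}.

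Section~\ref{sec.pro} states the problem and the assumptions. Section~\ref{sec.main}
constructs the Lyapunov function and establishes its optimality.
Section~\ref{sec.num} evaluates the formulas for the parameters used in~\cite{dj},
and Section~\ref{sec.con} discusses the scope of the results. The longer proofs are in
the appendix.

\section{Problem formulation and background}\label{sec.pro}

Given $T\in\R^{m\times n}$, we study the problem
\begin{equation}\label{eq.opt}
\minimize_{x,\,z}\ f(x)+g(z)\qquad\text{subject to}\quad Tx-z=0.
\end{equation}

\begin{assumption}\label{as.f}
The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, with
$0<m_f<L_f$.
\end{assumption}

\begin{assumption}\label{as.g}
The function $g$ is proper and lower semicontinuous, and $g+\frac{\eta}{2}\|\cdot\|^2$
is convex for a given $\eta\ge0$. The parameter $\mu>0$ satisfies $\mu\eta<1$.
\end{assumption}

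\begin{assumption}\label{as.T}
The matrix $T$ has full row rank. Its singular values are $\sigma_1,\dots,\sigma_m>0$.
\end{assumption}

The setting of~\cite{dj} is $\eta=0$, in which case $\mu>0$ is arbitrary. For $\eta>0$,
the inequality $\mu\eta<1$ is the usual condition for the proximal operator to be well
defined.

\subsection{Proximal augmented Lagrangian}

The Moreau envelope of $g$ is
$M_{\mu g}(v):=\min_z\{g(z)+\frac1{2\mu}\|z-v\|^2\}$. The unique minimizer is denoted
by $\prox_{\mu g}(v)$, and $\nabla M_{\mu g}(v)=(v-\prox_{\mu g}(v))/\mu$. Eliminating
$z$ from the augmented Lagrangian of~\eqref{eq.opt} gives~\cite{dkj}
\begin{equation}\label{eq.pal}
\cL_\mu(x;y)=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac{\mu}{2}\|y\|^2 .
\end{equation}

For symmetric matrices $H_-\preceq H_+$, let $\cC(H_-,H_+)$ be the set of continuously
differentiable functions $\Phi$ for which $\Phi(w)-\frac12w^TH_-w$ and
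$\frac12w^TH_+w-\Phi(w)$ are convex. Set $\nu:=\eta/(1-\mu\eta)$.

\begin{lemma}\label{lem.class}
\emph{(a)} The map $g\mapsto M_{\mu g}$ takes the functions that satisfy
Assumption~\ref{as.g} onto $\cC(-\nu I,\mu^{-1}I)$.

\emph{(b)} For $\Phi\in\cC(H_-,H_+)$ and any $w,w'$, there is a symmetric $H$ with
$H_-\preceq H\preceq H_+$ and $\nabla\Phi(w)-\nabla\Phi(w')=H(w-w')$.
\end{lemma}

\begin{proof}
(a) Expanding the square gives
$\mu M_{\mu g}=\frac12\|\cdot\|^2-(\mu g+\frac12\|\cdot\|^2)^*$, where $^*$ denotes the
convex conjugate. Conjugation is a bijection from the proper, lower semicontinuous,
$(1-\mu\eta)$-strongly convex functions to the convex functions with a
$(1-\mu\eta)^{-1}$-Lipschitz gradient~\cite[Proposition~12.60]{rw}. The claim follows
from $(1-\mu\eta)^{-1}=1+\mu\nu$.

(b) For smooth $\Phi$, average the Hessian over the segment from $w'$ to $w$. In
general, mollify $\Phi$, which preserves the class, and use compactness of the matrix
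interval to pass to the limit.
\end{proof}

With $w:=(x,y)$, part (a) shows that $\cL_\mu\in\cC(H_-,H_+)$ for the symmetric
matrices defined by
\begin{equation}\label{eq.H}
\begin{aligned}
w^TH_-w&=m_f\|x\|^2-\nu\,\|Tx+\mu y\|^2-\mu\|y\|^2,\\
w^TH_+w&=L_f\|x\|^2+\mu^{-1}\|Tx+\mu y\|^2-\mu\|y\|^2 .
\end{aligned}
\end{equation}

\subsection{Examples}

Indicator functions of nonempty closed convex sets, and hence the constraints $Tx=b$
and $Tx\le b$, satisfy Assumption~\ref{as.g} with $\eta=0$. So does every norm. A
standard nonconvex example is the minimax concave penalty~\cite{mcp}, for which $\eta$
is the reciprocal of the shape parameter.

The following instance will turn out to be a worst case:
\begin{equation}\label{eq.ex}
f(x)=\frac{m_f}{2}\|x\|^2+(L_f-m_f)\sum_{i=1}^n h(x_i),\qquad
g(z)=\|z\|_1-\frac{\eta}{2}\|z\|^2 .
\end{equation}
Here $h$ is the Huber function, with $h(0)=0$ and $h'(t)=\max\{-1,\min\{1,t\}\}$. The
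proximal operator of $g$ is soft thresholding at level $\mu$, divided by $1-\mu\eta$.

\subsection{Primal-dual gradient flow dynamics}

In terms of the signature matrix $S:=\diag(I_n,-I_m)$, the dynamics
$\dot x=-\nabla_x\cL_\mu$, $\dot y=\nabla_y\cL_\mu$ read
\begin{equation}\label{eq.flow}
\dot w=F(w):=-S\,\nabla\cL_\mu(w).
\end{equation}
By Lemma~\ref{lem.class}(b), $F$ is globally Lipschitz. At an equilibrium
$\bar w=(\bar x,\bar y)$, we have $\nabla f(\bar x)+T^T\bar y=0$ and
$\bar z:=T\bar x=\prox_{\mu g}(\bar z+\mu\bar y)$. The latter implies
$g(z)\ge g(\bar z)+\bar y^T(z-\bar z)-\frac\eta2\|z-\bar z\|^2$, and therefore
\[
f(x)+g(Tx)\ \ge\ f(\bar x)+g(\bar z)+\tfrac12(m_f-\eta\sigma_{\max}^2)\|x-\bar x\|^2 .
\]
Thus $(\bar x,\bar z)$ is the unique solution of~\eqref{eq.opt} whenever
$\eta\sigma_{\max}^2<m_f$.

We say that~\eqref{eq.flow} \emph{contracts at rate} $\rho\in\R$ if there is a constant
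$c$ such that any two solutions satisfy
\begin{equation}\label{eq.contr}
\|w(t)-w'(t)\|\le c\,\mre^{-\rho t}\,\|w(0)-w'(0)\|,\qquad t\ge0 .
\end{equation}
A matrix $P\succ0$ \emph{certifies} the rate $\rho$ if
\begin{equation}\label{eq.cert}
(w-w')^TP\,(F(w)-F(w'))\le-\rho\,(w-w')^TP\,(w-w')\qquad\text{for all }w,w'.
\end{equation}
In that case $V(\tilde w):=\tilde w^TP\tilde w$, with $\tilde w:=w-w'$, obeys
$\dot V\le-2\rho V$. Hence~\eqref{eq.contr} holds with $c^2$ equal to the condition
number of $P$. If also $\rho>0$, the flow maps at positive times are commuting strict
contractions in the norm $\sqrt V$. Their common fixed point is then a globally
exponentially stable equilibrium, with Lyapunov function $V(w-\bar w)$.

\section{Exact contraction rate via an optimal quadratic Lyapunov function}
\label{sec.main}

We first give a sufficient condition for~\eqref{eq.cert} and an obstruction to it. We
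then show that the two meet at the same rate.

\subsection{A hyperbolic viewpoint of primal-dual dynamics}

Linear changes of variables that preserve the form $w^TSw=\|x\|^2-\|y\|^2$, such as
hyperbolic rotations, also preserve the descent-ascent structure of~\eqref{eq.flow}.
The flow therefore admits many splittings into a primal subspace $\mathcal X$ and a dual
subspace $\mathcal Y$. The next lemma asks for one in which the saddle function is
strongly convex along $\mathcal X$ and strongly concave along $\mathcal Y$.

\begin{lemma}\label{lem.hyp}
Let $P\succ0$ satisfy $PSP=S$, and set $\mathcal X:=\ker(P-S)$ and
$\mathcal Y:=\ker(P+S)$. If
\begin{equation}\label{eq.split}
p^T(H_--\rho S)\,p\ge0\quad\text{for }p\in\mathcal X,\qquad
d^T(H_+-\rho S)\,d\le0\quad\text{for }d\in\mathcal Y,
\end{equation}
then~\eqref{eq.cert} holds for $F=-S\nabla\Phi$ and every $\Phi\in\cC(H_-,H_+)$.
\end{lemma}

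\begin{proof}
Since $(SP)^2=I$, we can write $\tilde w=w-w'=p+d$ with $p\in\mathcal X$ and
$d\in\mathcal Y$, and then $SP\tilde w=p-d$. The number $p^TPd$ equals both $p^TSd$ and
$-p^TSd$, so it vanishes and $\tilde w^TP\tilde w=p^TSp-d^TSd$. With $H$ from
Lemma~\ref{lem.class}(b),
\begin{align*}
-\tilde w^TP\,(F(w)-F(w'))&=(p-d)^TH(p+d)=p^THp-d^THd\\
&\ge p^TH_-p-d^TH_+d\ \ge\ \rho\,\tilde w^TP\tilde w. \qedhere
\end{align*}
\end{proof}

The obstruction involves only the two extreme linear systems, $A_\pm:=-SH_\pm$. We call
$\hat\rho\in\R$ a \emph{critical rate} if there are $\omega\in\R$ and real vectors
$(a,b)\ne0$ with
\begin{equation}\label{eq.crit}
(A_++\hat\rho I)\,a=-\omega b,\qquad (A_-+\hat\rho I)\,b=\omega a .
\end{equation}

\begin{lemma}\label{lem.obs}
If $\hat\rho$ is a critical rate and $P\succ0$ satisfies the two LMIs
\begin{equation}\label{eq.lmi}
A_\pm^TP+PA_\pm+2\rho P\preceq0,
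\end{equation}
then $\rho\le\hat\rho$.
\end{lemma}

\begin{proof}
By~\eqref{eq.crit} and~\eqref{eq.lmi},
$0=a^TP(A_++\hat\rho I)a+b^TP(A_-+\hat\rho I)b\le(\hat\rho-\rho)(a^TPa+b^TPb)$.
\end{proof}

\subsection{Lyapunov-based analysis and its optimality}

Let $T=U_y\diag(\sigma_i)\,U_x^T$ be a thin singular value decomposition. Given
$\kappa_1,\dots,\kappa_m\in(-1,1)$, our Lyapunov matrix is
\begin{equation}\label{eq.P}
P=(I+N)(I-N)^{-1},\qquad N=\begin{bmatrix}0&K\\K^T&0\end{bmatrix},\qquad
K=U_x\diag(\kappa_i)\,U_y^T .
\end{equation}
Since $N$ is symmetric and $\|N\|=\|K\|<1$, the matrix $P$ is positive definite, with
condition number $(1+\|K\|)^2/(1-\|K\|)^2$. From $SNS=-N$ we get $PSP=S$. The subspaces
in Lemma~\ref{lem.hyp} are the images of the coordinate subspaces under $I-N$,
\begin{equation}\label{eq.XY}
\mathcal X=\{(\xi,-K^T\xi):\xi\in\R^n\},\qquad
\mathcal Y=\{(-K\zeta,\zeta):\zeta\in\R^m\}.
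\end{equation}

In the bases of singular vectors, $S$ and $H_\pm$ split into one $2\times2$ block for
each $\sigma_i$, and a block on $\ker T\times\{0\}$ where $S=I$ and $H_-=m_fI$. On the
block of a singular value $\sigma$, we evaluate $H_-$ at $(1,-\kappa)$ and $-H_+$ at
$(-\kappa,1)$. After division by $1-\kappa^2$, this gives
\begin{equation}\label{eq.phi}
\varphi_-(\kappa;\sigma):=\frac{m_f-\nu(\sigma-\mu\kappa)^2-\mu\kappa^2}{1-\kappa^2},
\qquad
\varphi_+(\kappa;\sigma):=\frac{2\sigma\kappa-(L_f+\sigma^2/\mu)\,\kappa^2}{1-\kappa^2}.
\end{equation}
Define
\begin{equation}\label{eq.rhostar}
r(\sigma):=\max_{|\kappa|<1}\ \min\{\varphi_-(\kappa;\sigma),\varphi_+(\kappa;\sigma)\},
\qquad \rho_\star:=\min_i\,r(\sigma_i).
\end{equation}

\begin{lemma}\label{lem.block}
The maximum in~\eqref{eq.rhostar} is attained, $r(\sigma)\le\min\{m_f,\mu\}$, and
$r(\sigma)$ is a critical rate for the $2\times2$ blocks of $A_\pm$ associated with
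$\sigma$.
\end{lemma}

\begin{proof}
All matrices in this proof are the $2\times2$ blocks. At $\kappa=\pm1$, the vectors
$(1,-\kappa)$ and $(-\kappa,1)$ agree up to sign, so by~\eqref{eq.H} the two numerators
in~\eqref{eq.phi} add up to at most $m_f-L_f<0$. Hence
$\min\{\varphi_-,\varphi_+\}\to-\infty$ as $|\kappa|\to1$, and the maximum is attained.
If $\mu\ge m_f$, then $\varphi_-\le m_f$. If $\mu\le m_f$, then $\varphi_+\le\mu$,
because
\begin{equation}\label{eq.phimu}
(1-\kappa^2)\,\varphi_+=\mu-L_f\kappa^2-(\mu-\sigma\kappa)^2/\mu .
\end{equation}

To prove the last claim, put $\kappa=\tanh\vartheta$,
$p=(\cosh\vartheta,-\sinh\vartheta)$, and $d=(-\sinh\vartheta,\cosh\vartheta)$. Then
$\varphi_-=p^TH_-p$ and $\varphi_+=-d^TH_+d$. Let $\alpha:=p^TH_+d$ and
$\beta:=p^TH_-d$. Every $u\in\R^2$ equals $(p^TSu)\,p-(d^TSu)\,d$, and the derivatives
of $p$ and $d$ with respect to $\vartheta$ are $-d$ and $-p$. It follows that
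\[
(A_-+\varphi_-I)\,p=\beta d,\qquad (A_++\varphi_+I)\,d=-\alpha p,\qquad
\frac{\partial\varphi_-}{\partial\vartheta}=-2\beta,\qquad
\frac{\partial\varphi_+}{\partial\vartheta}=2\alpha .
\]
Take $\vartheta$ at a maximizer and let $\hat\rho=r(\sigma)$. If $\varphi_+=\hat\rho$
and $\alpha=0$, then~\eqref{eq.crit} holds with $(a,b,\omega)=(d,0,0)$. If
$\varphi_-=\hat\rho$ and $\beta=0$, it holds with $(0,p,0)$. In the remaining case,
maximality forces $\varphi_-=\varphi_+=\hat\rho$ with nonzero derivatives of opposite
signs, so $\alpha\beta>0$. Then~\eqref{eq.crit} holds with
$\omega=\sqrt{\alpha\beta}$, $a=\beta d$, and $b=\omega p$.
\end{proof}

The sign of $\rho_\star$ is governed by the three numbers
\[
\eta_1:=\frac{m_f}{\sigma_{\max}^2},\qquad \eta_2:=\frac1\mu,\qquad
\eta_3:=\frac{2}{L_f+\sigma_{\max}^2/\mu}
\]
through the positive threshold
\begin{equation}\label{eq.etastar}
\eta_\star:=
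\begin{cases}
\min\{\eta_1,\eta_2\}, & \text{if }\eta_3\ge\min\{\eta_1,\eta_2\},\\[1ex]
\dfrac{\eta_1\eta_2-\eta_3^2}{\eta_1+\eta_2-2\eta_3}, & \text{otherwise.}
\end{cases}
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm.main}
Fix $m_f$, $L_f$, $\eta$, $\mu$, and $T$ as in Assumptions~\ref{as.f}--\ref{as.T}.
\begin{enumerate}
\item[(a)] Choose $\kappa_i\in(-1,1)$ with $\varphi_\pm(\kappa_i;\sigma_i)\ge\rho_\star$,
for example the maximizers in~\eqref{eq.rhostar}. For all admissible $f$ and $g$, the
matrix~\eqref{eq.P} certifies the rate $\rho_\star$, and any two solutions
of~\eqref{eq.flow} satisfy
\[
\|w(t)-w'(t)\|\le\frac{1+\|K\|}{1-\|K\|}\;\mre^{-\rho_\star t}\,\|w(0)-w'(0)\|,
\qquad t\ge0.
\]
\item[(b)] We have $\rho_\star>0$ if and only if $\eta<\eta_\star$. In this case,
\eqref{eq.flow} has a globally exponentially stable equilibrium, which gives the unique
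solution of~\eqref{eq.opt}. For $\eta=0$, this holds for every $\mu>0$.
\item[(c)] For the instance~\eqref{eq.ex}, which has the equilibrium $\bar w=0$, no
function $V(w)=w^TPw$ with $P\succ0$ satisfies $\dot V\le-2\rho V$ everywhere with
$\rho>\rho_\star$.
\item[(d)] If the minimum in~\eqref{eq.rhostar} is attained at a singular value of
multiplicity at least four, then there are admissible $f$ and $g$ for
which~\eqref{eq.contr} fails for every $\rho>\rho_\star$ and every $c$.
\end{enumerate}
\end{theorem}

Replacing $T$ by $T\otimes I_4$ leaves $\rho_\star$ unchanged and meets the hypothesis
of (d). Hence $\rho_\star$ is the exact worst-case contraction rate over all problems
with the given constants and the given set of singular values. In particular, all of
these problems contract at a positive rate if and only if $\eta<\eta_\star$.

\begin{proof}
(a) Let $p=(\xi,-K^T\xi)$ and $d=(-K\zeta,\zeta)$ as in~\eqref{eq.XY}. Let $\xi_i$ and
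$\zeta_i$ be the entries of $U_x^T\xi$ and $U_y^T\zeta$, and let $\xi_0$ be the
projection of $\xi$ onto $\ker T$. Then
\begin{align*}
p^T(H_--\rho_\star S)\,p&=(m_f-\rho_\star)\|\xi_0\|^2
+\sum_{i=1}^m(1-\kappa_i^2)\bigl(\varphi_-(\kappa_i;\sigma_i)-\rho_\star\bigr)\xi_i^2,\\
d^T(H_+-\rho_\star S)\,d&=
-\sum_{i=1}^m(1-\kappa_i^2)\bigl(\varphi_+(\kappa_i;\sigma_i)-\rho_\star\bigr)\zeta_i^2 .
\end{align*}
Since $\rho_\star\le m_f$ by Lemma~\ref{lem.block}, condition~\eqref{eq.split} holds
and Lemma~\ref{lem.hyp} applies.

(b) Fix a singular value $\sigma$, and for the moment define $\eta_1$ and $\eta_3$ with
$\sigma$ in place of $\sigma_{\max}$. With $\kappa=\sigma t$, the numerators of
$\varphi_-$ and $\varphi_+$ are, respectively,
\[
\sigma^2\Bigl(\eta_1-\eta-\frac{(t-\eta)^2}{\eta_2-\eta}\Bigr)
\qquad\text{and}\qquad 2\sigma^2t\,\Bigl(1-\frac{t}{\eta_3}\Bigr).
\]
The second is positive exactly for $t\in(0,\eta_3)$. The first is positive on an
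interval centered at $\eta\ge0$, which is nonempty exactly when $\eta<\eta_1$. The two
intervals therefore intersect if and only if
\begin{equation}\label{eq.thr}
\eta<\eta_1\qquad\text{and}\qquad \eta-\sqrt{(\eta_1-\eta)(\eta_2-\eta)}<\eta_3 .
\end{equation}
When they do, the left endpoint of the intersection is at most $\min\{\eta,\eta_3\}$.
Moreover, $\eta<\min\{\eta_1,\eta_2\}$ gives $L_f+\sigma^2/\mu>2\eta\sigma^2$, that is,
$\sigma^2\eta\eta_3<1$. Thus $\sigma\min\{\eta,\eta_3\}<1$, and the intersection
contains a point with $0<\kappa<1$. We conclude that $r(\sigma)>0$ is equivalent
to~\eqref{eq.thr}.

Both $\eta_1$ and $\eta_3$ decrease with $\sigma$, so $\rho_\star>0$ if and only
if~\eqref{eq.thr} holds for $\sigma_{\max}$. The left side of the second inequality
in~\eqref{eq.thr} increases strictly with $\eta$, from a negative value at $\eta=0$ to
the value $\min\{\eta_1,\eta_2\}$ at $\eta=\min\{\eta_1,\eta_2\}$. If
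$\eta_3\ge\min\{\eta_1,\eta_2\}$, that inequality imposes no restriction. Otherwise, it
holds up to the root of $(\eta-\eta_3)^2=(\eta_1-\eta)(\eta_2-\eta)$, which is the
second expression in~\eqref{eq.etastar}. The statement about the equilibrium follows
from (a), from $\eta_\star\le\eta_1$, and from Section~\ref{sec.pro}.

(c) For~\eqref{eq.ex}, we have $\nabla f(x)=L_fx$ and $\nabla M_{\mu g}(v)=v/\mu$ near
the origin, while $\nabla f(x)-m_fx$ and $\nabla M_{\mu g}(v)+\nu v$ are bounded. Hence
$F(\lambda w)/\lambda$ tends to $A_+w$ as $\lambda\downarrow0$ and to $A_-w$ as
$\lambda\to\infty$. If $w^TPF(w)\le-\rho\,w^TPw$ for all $w$, these two limits
give~\eqref{eq.lmi}. By Lemma~\ref{lem.block}, $\rho_\star$ is a critical rate for one
of the blocks, and thus for the full matrices. Lemma~\ref{lem.obs} yields
$\rho\le\rho_\star$.

(d) See Appendix~\ref{app.d}.
\end{proof}

The function $\cL_\mu$ is convex in $x$ for all admissible $f$ and $g$ exactly when
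$\nu\sigma_{\max}^2\le m_f$, that is, when $\eta\le\eta_1\eta_2/(\eta_1+\eta_2)$. At
this value of $\eta$, the left side of the second inequality in~\eqref{eq.thr} is zero,
so $\eta_\star$ is strictly larger. Theorem~\ref{thm.main} therefore covers flows that
are not generated by a convex-concave function of $(x,y)$.

For convex regularizers, the rate and the Lyapunov function have closed forms.

\begin{proposition}\label{prop.convex}
Let Assumptions~\ref{as.f}--\ref{as.T} hold with $\eta=0$. Put $\sigma:=\sigma_{\min}$,
$\ell:=L_f+\sigma^2/\mu$, and
\begin{equation}\label{eq.kappa}
\kappa_\star:=\min\left\{\frac{2\sigma}{\ell+\sqrt{\ell^2-4\sigma^2}},\ \
\frac{m_f}{\sigma+\sqrt{\sigma^2+m_f(\mu-\ell)}}\right\},
\end{equation}
where an entry with a negative radicand is omitted. Then at least one entry is present,
$0<\kappa_\star<1$, and
\begin{equation}\label{eq.closed}
\rho_\star=\frac{2\sigma\kappa_\star-\ell\kappa_\star^2}{1-\kappa_\star^2}.
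\end{equation}
This rate is certified by~\eqref{eq.P} with $K=\kappa_\star\sigma\,T^T(TT^T)^{-1}$.
Furthermore,
\begin{equation}\label{eq.order}
\tfrac34\,\rho_1\le\rho_\star\le2\rho_1,\qquad
\rho_1:=\min\Bigl\{m_f,\ \frac{\sigma^2}{L_f+\sigma^2/\mu},\
\sigma\sqrt{\frac{m_f}{\mu}}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app.convex}.
\end{proof}

In particular, $\sigma_{\max}$ plays no role when $g$ is convex. For large $\mu$, the
exact rate is of order $\mu^{-1/2}$, whereas~\eqref{eq.rho0} is of order $\mu^{-1}$.

The agreement between Lemmas~\ref{lem.hyp} and~\ref{lem.obs} does not depend on the
special form~\eqref{eq.H}.

\begin{theorem}\label{thm.general}
Let $H_-\preceq H_+$ be arbitrary symmetric matrices and let $A_\pm=-SH_\pm$. There is
a smallest critical rate $\hat\rho$. For each $\rho\in\R$, the following are equivalent:
\begin{enumerate}
\item[(i)] the two LMIs~\eqref{eq.lmi} have a common solution $P\succ0$;
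\item[(ii)] some $P\succ0$ certifies the rate $\rho$ for $F=-S\nabla\Phi$ and all
$\Phi\in\cC(H_-,H_+)$.
\end{enumerate}
Both statements are true for $\rho<\hat\rho$ and false for $\rho>\hat\rho$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app.general}.
\end{proof}

Thus, two LMIs determine the best quadratically certified rate for~\eqref{eq.flow} even
when $T$ has arbitrary rank and the curvatures of $f$ and $M_{\mu g}$ are bounded by
matrices rather than scalars.

\section{Numerical illustration}\label{sec.num}

We evaluate the formulas for the parameters used in~\cite{dj}, namely $T=I$,
$m_f=1.03$, and $L_f\in\{1.24,\,27.81\}$. No simulation is involved. The table
compares~\eqref{eq.closed} with~\eqref{eq.rho0} for convex $g$. A dash marks a value of
$\mu$ for which the estimate of~\cite{dj} does not apply.

\begin{center}
\begin{tabular}{llcccc}
\toprule
 & & $\mu=0.5$ & $\mu=2$ & $\mu=30$ & $\mu=1000$\\
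\midrule
$L_f=1.24$  & $\rho_\star$ & $0.345$  & $0.732$  & $0.291$  & $0.0611$\\
            & $\rho_0$     & --       & $0.142$  & $0.0161$ & $0.000499$\\
\midrule
$L_f=27.81$ & $\rho_\star$ & $0.0336$ & $0.0354$ & $0.0360$ & $0.0354$\\
            & $\rho_0$     & --       & --       & $0.0161$ & $0.000499$\\
\bottomrule
\end{tabular}
\end{center}

For a nonconvex example, take $L_f=1.24$ and $\mu=1$. Convexity of $\cL_\mu$ in $x$ is
guaranteed only up to $\eta\approx0.507$, while Theorem~\ref{thm.main} gives global
exponential stability for all $\eta<\eta_\star\approx0.953$.

\section{Concluding remarks}\label{sec.con}

A hyperbolic rotation of the primal and dual variables produces an optimal quadratic
Lyapunov function for the gradient flow of the proximal augmented Lagrangian. It gives
the exact worst-case contraction rate for all parameter values, and the exact amount of
nonconvexity in the regularizer that is compatible with contraction. Our converses
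concern quadratic Lyapunov functions and the distance between pairs of trajectories.
They do not exclude that a nonquadratic Lyapunov function proves faster convergence to
the equilibrium, or proves convergence for some $\eta\ge\eta_\star$. We also do not
claim that four is the smallest multiplicity for which Theorem~\ref{thm.main}(d) holds.

\appendix

\section{Proof of Theorem~\ref{thm.main}(d)}\label{app.d}

Let $\sigma$ be the singular value in question. Orthogonal changes of the variables $x$
and $(z,y)$ preserve the assumptions and the form of the flow. If $f$ and $g$ are
extended additively by admissible quadratics in any further coordinates, the dynamics
decouple. It therefore suffices to treat $T=\sigma I_4$. In this appendix, $A_\pm$
denote the $2\times2$ blocks, and $(a,b,\omega)$ solves~\eqref{eq.crit} with
$\hat\rho=\rho_\star$, as provided by Lemma~\ref{lem.block}.

We first find a time-varying linear system with a solution that decays at rate
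$\rho_\star$. We then realize approximations of it as variational equations
of~\eqref{eq.flow}, by the familiar device of letting extra coordinates act as a clock.

\emph{Step 1: a rotating solution.}
Let $e_1(t)=(\cos\omega t,\sin\omega t)$, $e_2(t)=(-\sin\omega t,\cos\omega t)$, and
$R(t)=e_1e_1^T-e_2e_2^T$. For $\theta\in[0,1]$, let $\Gamma_\theta(t)$ be the transition
matrix from time $0$ to time $t$ of
\begin{equation}\label{eq.ltv}
\dot W=\Bigl(\frac{A_++A_-}{2}\otimes I_2+\theta\,\frac{A_+-A_-}{2}\otimes R(t)\Bigr)W .
\end{equation}
For $\theta=1$, the coefficient matrix is $A_+\otimes e_1e_1^T+A_-\otimes e_2e_2^T$.
Since $\dot e_1=\omega e_2$ and $\dot e_2=-\omega e_1$, equation~\eqref{eq.crit} shows
that $W(t)=\mre^{-\rho_\star t}(a\otimes e_1+b\otimes e_2)$ is a solution. Its norm is
$\mre^{-\rho_\star t}\|W(0)\|$, so
\begin{equation}\label{eq.slow}
\|\Gamma_1(t)\|\ge\mre^{-\rho_\star t},\qquad t\ge0 .
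\end{equation}

\emph{Step 2: a clock.}
Choose $q\in(m_f,L_f)$ with $q\ne\mu$. When $f$ and $M_{\mu g}$ are quadratic forms with
curvatures $q$ and $1/(2\mu)$, each coordinate pair of the flow is governed by
\[
A_c=\begin{bmatrix}-q-\sigma^2/(2\mu)&-\sigma/2\\ \sigma/2&-\mu/2\end{bmatrix}.
\]
Let $s\in\mathbb C$ be an eigenvalue of $A_c$ with eigenvector $(\hat x,\hat y)$. Since
$A_c+A_c^T\prec0$, we have $\gamma:=-\operatorname{Re}s>0$. The vector $(0,1)$ is not an
eigenvector. Neither is $(\mu,-\sigma)$, because its image is $(-q\mu,\mu\sigma)$ and
$q\neq\mu$. Hence $\hat x\ne0$ and $\hat v:=\sigma\hat x+\mu\hat y\ne0$. For
$\zeta\in\R^2\setminus\{0\}$, define $\tau(\zeta):=-\gamma^{-1}\log\|\zeta\|$.

\emph{Step 3: the functions $f$ and $g$.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
For $\varepsilon\in(0,1)$, the function
$\chi_\varepsilon(\xi):=\chi(\varepsilon\log\|\xi\|)$ on $\R^2$ equals $1$ near the
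origin, is smooth and compactly supported, and satisfies
$\|\xi\|\|\nabla\chi_\varepsilon\|+\|\xi\|^2\|\nabla^2\chi_\varepsilon\|=O(\varepsilon)$
uniformly in $\xi$. For each integer $k\ge1$, we can thus choose $\varepsilon_k$ so that
the Hessian of $\frac12\chi_{\varepsilon_k}(\xi)\,\xi^TR\,\xi$ has norm at most
$1+1/(2k)$ for every symmetric $R$ with $\|R\|\le1$.

Let $\theta_k:=k/(k+1)$, and let $\psi_k:\R\to[0,1]$ be smooth, compactly supported, and
equal to $1$ on $[0,k]$. Define
\[
\Psi_k(\xi,\zeta):=\frac{\theta_k}{2}\,\chi_{\varepsilon_k}(\xi)\,\psi_k(\tau(\zeta))\;
\xi^TR(\tau(\zeta))\,\xi,\qquad \Psi_k(\xi,0):=0 .
\]
This function is smooth and compactly supported. It vanishes unless $\zeta$ lies in a
compact annulus that excludes the origin, and
$\|\nabla^2_{\xi\xi}\Psi_k\|\le(k+\frac12)/(k+1)<1$.

Split vectors in $\R^4$ into two blocks in $\R^2$, as in $x=(x_1,x_2)$, and set
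\begin{align*}
f(x)&:=\frac{L_f+m_f}{4}\|x_1\|^2+\frac q2\|x_2\|^2
+\frac{L_f-m_f}{2}\sum_{k\ge1}\Psi_k\Bigl(x_1,\frac{x_2}{\lambda_k|\hat x|}\Bigr),\\
M(v)&:=\frac{\mu^{-1}-\nu}{4}\|v_1\|^2+\frac1{4\mu}\|v_2\|^2
+\frac{\mu^{-1}+\nu}{2}\sum_{k\ge1}\Psi_k\Bigl(v_1,\frac{v_2}{\lambda_k|\hat v|}\Bigr).
\end{align*}
We choose the scales $\lambda_k>0$ successively, so large that in each sum the scaled
annuli are disjoint and tend to infinity. Then $f$ and $M$ are smooth.

On the $k$th annulus, the $(1,1)$ block of $\nabla^2f$ has its spectrum in a compact
subinterval of $(m_f,L_f)$ that does not depend on $\lambda_k$. For fixed $k$, the
off-diagonal block is $O(\lambda_k^{-1})$ and the $(2,2)$ block is
$qI+O(\lambda_k^{-2})$, uniformly in $x$. Taking $\lambda_k$ large enough at each stage
therefore gives $m_fI\preceq\nabla^2f\preceq L_fI$ everywhere. In the same way, we
ensure $-\nu I\preceq\nabla^2M\preceq\mu^{-1}I$. By Lemma~\ref{lem.class}(a),
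$M=M_{\mu g}$ for a function $g$ that satisfies Assumption~\ref{as.g}.

\emph{Step 4: the variational equation.}
The gradient and the mixed second derivatives of each $\Psi_k$ vanish at $\xi=0$. If we
identify $\R^2$ with $\mathbb C$ in the second block, it follows that
\[
x_1=y_1=0,\qquad (x_2,y_2)=\lambda_k\,\mre^{st}\,(\hat x,\hat y)
\]
is a solution of~\eqref{eq.flow} for each $k$. Along it,
$v_2=\sigma x_2+\mu y_2=\lambda_k\mre^{st}\hat v$, and hence
\[
\tau\Bigl(\frac{x_2}{\lambda_k|\hat x|}\Bigr)
=\tau\Bigl(\frac{v_2}{\lambda_k|\hat v|}\Bigr)=t .
\]
For $t\in[0,k]$, the Hessians of $f$ and $M$ along this solution are block diagonal, with
$(1,1)$ blocks
\[
\frac{L_f+m_f}{2}\,I+\theta_k\frac{L_f-m_f}{2}\,R(t)\qquad\text{and}\qquad
\frac{\mu^{-1}-\nu}{2}\,I+\theta_k\frac{\mu^{-1}+\nu}{2}\,R(t).
\]
On this time interval, the variational equation in $(x_1,y_1)$ thus decouples and
equals~\eqref{eq.ltv} with $\theta=\theta_k$.

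Suppose that~\eqref{eq.contr} holds. The vector field is smooth, so the derivative of
the time-$t$ flow map exists and has norm at most $c\,\mre^{-\rho t}$ at every point.
Therefore $\|\Gamma_{\theta_k}(t)\|\le c\,\mre^{-\rho t}$ for $t\le k$. Letting
$k\to\infty$ with $t$ fixed gives $\|\Gamma_1(t)\|\le c\,\mre^{-\rho t}$ for all
$t\ge0$. By~\eqref{eq.slow}, $\rho\le\rho_\star$. \qed

\section{Proof of Proposition~\ref{prop.convex}}\label{app.convex}

Write $\varphi_\pm(\kappa)$ for $\varphi_\pm(\kappa;\sigma)$, and let
$\pi_1(\kappa):=\sigma\kappa^2-\ell\kappa+\sigma$ and
$\pi_2(\kappa):=(\ell-\mu)\kappa^2-2\sigma\kappa+m_f$. Since $\nu=0$,
\[
\varphi_+'=\frac{2\pi_1}{(1-\kappa^2)^2},\qquad
\varphi_--\varphi_+=\frac{\pi_2}{1-\kappa^2},\qquad
\varphi_-=\mu-\frac{\mu-m_f}{1-\kappa^2}.
\]
Both polynomials are positive at $0$, and the entries in~\eqref{eq.kappa} are their
smallest positive roots. If $\mu\le m_f$, then $\ell>\mu+\sigma^2/\mu\ge2\sigma$, so
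$\pi_1(1)<0$. If $\mu>m_f$, then $\pi_1(1)+\pi_2(1)=m_f-\mu<0$. In both cases, one of the
polynomials has a root in $(0,1)$, and hence $0<\kappa_\star<1$.

We claim that $r(\sigma)=\varphi_+(\kappa_\star)>0$. For $\kappa\le0$, we have
$\varphi_+\le0$. On $[0,\kappa_\star]$, the function
$\min\{\varphi_-,\varphi_+\}=\varphi_+$ increases strictly from zero. If
$\pi_1(\kappa_\star)=0$, the other root of $\pi_1$ is $1/\kappa_\star>1$, so $\varphi_+$
decreases on $(\kappa_\star,1)$. Otherwise,
$\varphi_-(\kappa_\star)=\varphi_+(\kappa_\star)$. This requires $\mu>m_f$, because for
$\mu\le m_f$ identity~\eqref{eq.phimu} gives $\varphi_+<\mu\le\varphi_-$ on $(0,1)$.
Then $\varphi_-$ decreases on $(\kappa_\star,1)$. The claim follows in either case.

Let $\rho:=r(\sigma)$. For any singular value $\sigma_i$, the inequalities
$\varphi_\pm(\kappa;\sigma_i)\ge\rho$ are equivalent to
\[
(\mu-\rho)\kappa^2\le m_f-\rho,\qquad
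(L_f-\rho)\kappa^2+\rho\le2\sigma_i\kappa-(\sigma_i\kappa)^2/\mu .
\]
They hold for $(\kappa,\sigma_i)=(\kappa_\star,\sigma)$. Since
$\rho\le\min\{m_f,\mu\}$, they remain true if $\kappa>0$ is decreased with
$\sigma_i\kappa$ fixed. They therefore hold for $\kappa_i=\kappa_\star\sigma/\sigma_i$.
This proves~\eqref{eq.closed}, and~\eqref{eq.P} gives
$K=\kappa_\star\sigma\,T^T(TT^T)^{-1}$.

For the lower bound in~\eqref{eq.order}, note that
$\rho_1^2\le m_f\sigma^2/\ell<\sigma^2$, so $\kappa:=\rho_1/(2\sigma)<1/2$. This value
satisfies $m_f-\mu\kappa^2\ge\frac34m_f$ and
$2\sigma\kappa-\ell\kappa^2\ge\frac34\rho_1$. Hence $\rho\ge\frac34\rho_1$.

For the upper bound, we already know that $\rho\le m_f$. The identity
\[
(1-\kappa^2)(\ell-\varphi_--\varphi_+)=L_f-m_f+(\sigma-\mu\kappa)^2/\mu
\]
shows that $\rho\le\ell/2$. By~\eqref{eq.closed},
\[
\rho=2\sigma\kappa_\star-(\ell-\rho)\kappa_\star^2\le\frac{\sigma^2}{\ell-\rho}
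\le\frac{2\sigma^2}{\ell}.
\]
Finally, $\varphi_-(\kappa_\star)>0$ gives $\kappa_\star<\sqrt{m_f/\mu}$, so
$\rho\le2\sigma\kappa_\star\le2\sigma\sqrt{m_f/\mu}$. \qed

\section{Proof of Theorem~\ref{thm.general}}\label{app.general}

\emph{Equivalence of (i) and (ii).}
Choosing $\Phi(w)=\frac12w^TH_\pm w$ shows that (ii) implies (i). For the converse, we
use averaging and inversion of Lyapunov matrices, in the spirit of~\cite{cl}. Since
$A_\pm^T=SA_\pm S$, a congruence by $P^{-1}S$ shows that $SP^{-1}S$
solves~\eqref{eq.lmi} whenever $P\succ0$ does. Starting from a solution $P_0\succ0$, all
iterates
\[
P_{k+1}:=\tfrac12\,(P_k+SP_k^{-1}S)
\]
are therefore positive definite solutions. The matrices $Z_k:=SP_k$ obey
$Z_{k+1}=\frac12(Z_k+Z_k^{-1})$. The matrix $Z_0$ is similar to $P_0^{1/2}SP_0^{1/2}$, so
it is diagonalizable with nonzero real eigenvalues. On each eigenvalue, the iteration is
Newton's method for $z^2=1$. Hence $Z_k$ converges to a matrix $Z$ with $Z^2=I$.

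The limit $P=SZ$ is positive semidefinite and invertible, solves~\eqref{eq.lmi}, and
satisfies $PSP=S$. Evaluating the LMI for $A_-$ on $\mathcal X$ and the LMI for $A_+$ on
$\mathcal Y$ gives~\eqref{eq.split}. Lemma~\ref{lem.hyp} now yields (ii).

\emph{Range of feasibility.}
With $s=-\hat\rho+\mri\omega$, equation~\eqref{eq.crit} reads
$s(a+\mri b)=A_+a+\mri A_-b$. Thus $|s|\le\max\|A_\pm\|$, and normalizing $(a,b)$ shows
that the critical rates form a compact set. Let $\hat\rho$ now denote its minimum, with
$\hat\rho=+\infty$ if it is empty. By Lemma~\ref{lem.obs}, (i) fails for
$\rho>\hat\rho$.

For $\rho<\hat\rho$, we use the principle that the small-gain test is exact for complex
symmetric matrices; cf.~\cite{yk}. Define
\[
H_0:=\tfrac12(H_++H_-),\quad A_0:=-SH_0,\quad
C:=\bigl(\tfrac12(H_+-H_-)\bigr)^{1/2},\quad G(s):=C(sS+H_0)^{-1}C .
\]
In terms of $w=a+\mri b\neq0$ and its complex conjugate $\overline w$,
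equation~\eqref{eq.crit} becomes
\begin{equation}\label{eq.conj}
(sS+H_0)\,w+C^2\,\overline w=0 .
\end{equation}
Hence~\eqref{eq.conj} has no nonzero solution for
$s\in\Omega:=\{s:\operatorname{Re}s>-\hat\rho\}$.

Let $\Omega'$ be $\Omega$ with the eigenvalues of $A_0$ removed. Suppose that
$\|G(s)\|=1$ for some $s\in\Omega'$. Takagi's factorization~\cite{hj} writes the complex
symmetric matrix $-G(s)$ as $U\Sigma U^T$, where $U$ is unitary and $\Sigma$ is the
diagonal matrix of singular values. A column $u$ of $U$ then satisfies
$-G(s)\overline u=u$. The vector $w:=-(sS+H_0)^{-1}C\overline u$ has $Cw=u\ne0$ and
solves~\eqref{eq.conj}, which is a contradiction. Since $\Omega'$ is connected and
$G(s)\to0$ as $s\to\infty$, we conclude that $\|G\|<1$ on $\Omega'$.

Suppose next that $s_0\in\Omega$ is an eigenvalue of $A_0$. The leading Laurent
coefficient $E\ne0$ of $(sS+H_0)^{-1}$ at $s_0$ is symmetric, and its range lies in
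$\ker(s_0S+H_0)$. The matrix $C$ is injective on this kernel, since otherwise
\eqref{eq.conj} would have a nonzero solution. Therefore $CE\ne0$, so $EC=(CE)^T\ne0$,
and then $CEC\ne0$. This makes $G$ unbounded near $s_0$, which is again a contradiction.

Thus $\Omega$ contains no eigenvalue of $A_0$. In particular, $\Omega\ne\mathbb C$ and
$\hat\rho$ is finite. For $\rho<\hat\rho$, the matrix $A:=A_0+\rho I$ is Hurwitz, and
with $B:=SC$ we have $\sup_{\omega\in\R}\|C(\mri\omega I-A)^{-1}B\|<1$. Under these two
conditions, the strict bounded real lemma~\cite{paj} provides $P\succ0$ with
$A^TP+PA+PBB^TP+C^TC\prec0$. Since $A_\pm=A_0\mp BC$ and
$\mp(PBC+C^TB^TP)\preceq PBB^TP+C^TC$, this $P$ solves~\eqref{eq.lmi}. \qed

\end{document}
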